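\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\sh}{sh}

\begin{document}

\begin{frontmatter}

\title{Prescribed energy decay and tip motion of Euler-Bernoulli beams with rough density controlled by boundary springs and dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask which functions occur as the energy of the cantilever beam $\rho(x)u_{tt}+u_{xxxx}=0$ with boundary springs $k_r,k_d\ge0$ and dampers $k_a,k_v>0$. For every measurable density between two positive bounds, the energy of a nonzero solution tends to zero and satisfies $\mathcal E(t)-\mathcal E(t+h)\ge c_he^{-\sigma t}$ for each $h>0$. We show that little more is true in this class. There is a density, arbitrarily close to a constant and H\"older continuous of every order less than one, for which every $C^1$ function $E$ with $E(\infty)=0$ and $-E'(t)\ge ce^{-\sigma t}$ for some $c,\sigma>0$ is \emph{exactly} the energy of a finite-energy solution. The same density serves for all these springs and dampers, and its convex energy curves are completely characterized. A Baire generic bounded density has this property too, and in addition has nonzero finite-energy solutions whose tip is at rest outside a set of times of arbitrarily small measure. Thus viscous damping cannot be removed from the decay estimate of Baysal, Hasanov and Kawano, and for variable densities their non-vanishing condition on the tip velocities can fail at most instants.
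\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider the following initial boundary value problem for a non-homogeneous beam, clamped at $x=0$ and attached to springs and dampers at $x=\ell$:
\begin{equation}\label{1}
\left\{\begin{array}{l}
\rho(x)u_{tt}+u_{xxxx}=0,\quad (x,t)\in(0,\ell)\times(0,\infty),\\[3pt]
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x),\quad u(0,t)=u_x(0,t)=0,\\[3pt]
-u_{xx}(\ell,t)=k_ru_x(\ell,t)+k_au_{xt}(\ell,t),\\[3pt]
u_{xxx}(\ell,t)=k_du(\ell,t)+k_vu_t(\ell,t).
\end{array}\right.
\end{equation}
Here $u$ is the deflection and $\rho$ is the mass density. The flexural rigidity is constant and normalized to one. The springs $k_r,k_d\ge0$ act on the rotation and displacement of the tip, and the dampers $k_a,k_v>0$ on its angular velocity and velocity.

Exponential stabilization by boundary dampers goes back to \cite{CDKP} for constant coefficients; see \cite{Guo} for smooth variable ones. Baysal, Hasanov and Kawano \cite{BHK} allow any measurable density with $0<\rho_0\le\rho\le\rho_1$ and add a viscous term $\mu(x)u_t$, with $\mu_0\le\mu\le\mu_1$. They obtain $\mathcal E(t)\le Me^{-\sigma t}\mathcal E(0)$ for the energy, with an explicit rate $\sigma<\mu_0/\rho_1$. Their standing conditions admit $\mu=0$ when a boundary damper is present, but then their first theorem provides no rate. For that case they give a second theorem, for constant coefficients, under the hypothesis that the tip never stops:
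\begin{equation}\label{hyp}
u_t^2(\ell,t)+u_{xt}^2(\ell,t)>0\quad\text{for all }t\in[0,T].
\end{equation}
This raises two questions about their class of densities. What decay law survives without the viscous term? How badly can (\ref{hyp}) fail?

We answer both when the two dampers are positive. Proposition \ref{P1} shows that the energy of a nonzero solution tends to zero and that its loss on $[t,t+h]$ is at least exponentially small. Theorem \ref{T1} is a near converse. For one fixed density, H\"older continuous of every order less than one, every integrable lower semicontinuous function with an exponential lower bound is the dissipation rate $-\mathcal E'$ of some solution. Theorem \ref{T2} shows that, for a generic bounded density, both tip velocities can be prescribed outside a set of times of arbitrarily small measure, the prescribed values being any measurable functions that vanish for large $t$. In particular, (\ref{hyp}) can fail outside such a set. All solutions are of finite energy, which is the class of initial data in \cite{BHK}.

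The closest earlier work concerns second and first order equations. Castro and Zuazua \cite{CZ} constructed H\"older densities for which a string is not observable, and exponential stability of port-Hamiltonian systems with measurable densities is characterized in \cite{KW}. These results decide whether a uniform estimate holds. They do not determine the individual energy curves. Exactly prescribed energy is known from convex integration for the Euler and continuity equations \cite{DS,CGSW}, where the transporting field is built together with the solution. In our case the equation is linear and well posed, and it is fixed before the curve is chosen. Theorem \ref{T2} contrasts with the uniqueness and observability results from measurable sets of times for Schr\"odinger equations \cite{LT,BZ}. We know of no earlier result of either kind for a beam.

Several ideas are borrowed. Trapping a wave by a resonant oscillation of the density is the mechanism of \cite{CZ}. We join such traps into a chain, as in coupled-resonator waveguides \cite{Yariv}, and tune it by the continued fraction of classical ladder synthesis. The iteration in Section \ref{S4} follows Aleksandrov's construction of inner functions \cite{Al}. Section \ref{S5} uses the correction in $L^p$ with small $p$ of Bourgain and Wolff \cite{BW}, and the observation of Gilbarg and Serrin \cite{GS} that a point need not be removable for a planar elliptic operator with discontinuous coefficients.

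\section{Energy identity and restrictions on the energy of system (\ref{1})}

Fix $0<\rho_0<\rho_1$, as close to each other as we wish. Let $\mathcal R$ be the set of measurable functions on $(0,\ell)$ with values in $[\rho_0,\rho_1]$. It is a complete metric space under the $L^1$ distance. Put $\mathcal V=\{U\in H^2(0,\ell):U(0)=U'(0)=0\}$. Throughout the paper we assume
\begin{equation}\label{2}
\rho\in\mathcal R,\quad u_0\in\mathcal V,\quad u_1\in L^2(0,\ell),\quad k_r,k_d\ge0,\quad k_a,k_v>0.
\end{equation}
We write $\Gamma U=(U(\ell),U'(\ell))$, $K=\diag(k_v,k_a)$ and $K_0=\diag(k_d,k_r)$. The energy is
\[
\mathcal E(t)=\frac12\int_0^\ell\left(\rho u_t^2+u_{xx}^2\right)dx+\frac12k_ru_x^2(\ell,t)+\frac12k_du^2(\ell,t).
\]
On the complexification of $\mathcal V\times L^2(0,\ell)$, with the energy norm, let $\mathcal A(U,V)=(V,-U''''/\rho)$. Its domain consists of the pairs in $(H^4\cap\mathcal V)\times\mathcal V$ with $(U'''(\ell),-U''(\ell))=K_0\Gamma U+K\Gamma V$. This operator is dissipative, and invertible by the Lax-Milgram lemma, so it generates a contraction semigroup $S(t)$. A \emph{solution} of (\ref{1}) is a real orbit of $S(t)$. Its \emph{output} is
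\[
w(t)=K^{1/2}\frac{d}{dt}\Gamma u(\cdot,t)=\left(\sqrt{k_v}\,u_t(\ell,t),\ \sqrt{k_a}\,u_{xt}(\ell,t)\right).
\]
Integration by parts gives the energy identity
\begin{equation}\label{3}
\mathcal E(t)-\mathcal E(t+h)=\int_t^{t+h}|w(\tau)|^2d\tau
\end{equation}
for data in the domain of $\mathcal A$. By density, every solution has an output in $L^2(0,\infty;\mathbb R^2)$, which depends continuously on the data and satisfies (\ref{3}).

\begin{proposition}\label{P1}
Assume (\ref{2}) and let $u$ be a nonzero solution. Then $\mathcal E(t)\to0$ as $t\to\infty$. Moreover, there is $\sigma>0$ such that for every $h>0$ and some $c_h>0$,
\begin{equation}\label{4}
\mathcal E(t)-\mathcal E(t+h)\ge c_he^{-\sigma t},\quad t\ge0.
\end{equation}
\end{proposition}
\textbf{Proof.} The operator $\mathcal A^{-1}$ maps boundedly into $H^4\times H^2$. Its singular values are therefore $O(n^{-2})$, and it is of trace class. By Lidskii's theorem \cite[Chapter V]{GK}, the root vectors of an injective dissipative trace class operator span a dense subspace. This applies to $\mathcal A^{-1}$ and to its adjoint.

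If $(U,\lambda U)$ is an eigenvector of $\mathcal A$, then $\Gamma U\ne0$, since otherwise all Cauchy data of $U$ vanish at $\ell$. By (\ref{3}), $\re\lambda<0$. Hence $S(t)\to0$ on a dense subspace, and so everywhere.

Let $\mathbf u=(u_0,u_1)$. Since the root vectors of $\mathcal A^*$ are complete, some eigenvalue $\lambda$ has a Riesz projection $\Pi$ with $\Pi\mathbf u\neq0$. Take the largest $d\ge0$ with $(\mathcal A-\lambda)^d\Pi\mathbf u\ne0$; this vector is an eigenvector. List the other eigenvalues, with algebraic multiplicity, as $\lambda_1,\lambda_2,\dots$ Then $\sum|\lambda_n|^{-1}<\infty$ by Weyl's inequality.

We now use a classical multiplier, as in \cite{LK}. With $\sh z=z^{-1}\sinh z$, put
\[
\Psi(s)=(s-\lambda)^d\,(\sh\delta s)^{2n_0+d+1}\prod_{n\ge1}\Big(1-\frac{s^2}{\lambda_n^2}\Big)\prod_{n>n_0}\sh^2\frac{\sqrt3\,s}{|\lambda_n|}.
\]
Choose $n_0$ large and then $\delta>0$ small, so that $\Psi$ has exponential type at most $h/2$. Since $x^{-2}\sin^2x\le(1+x^2/3)^{-1}$ for real $x$, we have $\Psi(s)=O(|s|^{-1})$ on the imaginary axis. The Paley-Wiener theorem gives $\psi\in L^2(0,h)$ with $e^{hs/2}\Psi(s)=\int_0^h\psi(\tau)e^{s\tau}d\tau$.

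The operator $\int_0^h\psi(\tau)S(\tau)d\tau$ annihilates the root vectors of every $\lambda_n$. By completeness it equals its product with $\Pi$. As $\Psi$ has a zero of order exactly $d$ at $\lambda$, the operator maps $\mathbf u$ to a nonzero multiple of $(\mathcal A-\lambda)^d\Pi\mathbf u$. Taking outputs, we get
\[
\int_0^h\psi(\tau)w(t+\tau)d\tau=e^{\lambda t}v,\qquad v\in\mathbb C^2\setminus\{0\}.
\]
The Cauchy-Schwarz inequality and (\ref{3}) give (\ref{4}) with $\sigma=-2\re\lambda$. \hfill$\Box$

\begin{corollary}\label{C1}
Under conditions (\ref{2}), $\mathcal E(t)=\int_t^\infty|w|^2d\tau$. In particular, the map from data to outputs is isometric, and the set $\mathcal O$ of outputs of solutions is a closed subspace of $L^2(0,\infty;\mathbb R^2)$.
\end{corollary}

\section{Construction of the densities}

\subsection{Mirrors}

A beam carries both oscillating and evanescent waves. The next lemma transforms the former at will without exciting the latter.

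\begin{lemma}\label{L1}
There are $C,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and $Q\in SL_2(\mathbb R)$ there are $L\le C(1+\log\|Q\|)/\eta$ and $q\in1+C_c^\infty(0,L)$, with $\|q-1\|_{C^1}\le C\eta$, such that for each $v\in\mathbb C^2$ the equation $Y''''=qY$ has a solution satisfying $Y''=-Y$ near $0$ and near $L$, and
\[
(Y,Y')(0)=v,\qquad(Y,Y')(L)=Qv,\qquad\sup_{[0,L]}|Y|\le C(|v|+|Qv|).
\]
\end{lemma}
\textbf{Proof.} For smooth $W>0$ let $\mathcal LY=WY''-W'Y'+\frac12W''Y$. Direct differentiation gives the factorization
\[
\mathcal L^2Y-Y=W^2(Y''''-qY),\qquad q=\frac{4-2WW''''+2W'W'''-(W'')^2}{4W^2}.
\]
Thus every solution of $\mathcal LY=-Y$ solves $Y''''=qY$. On intervals where $W=1$, we have $q=1$ and $Y''=-Y$.

Take $W=1+\eta\omega$, where $\omega\in C_c^\infty(0,2\pi)$ and $\int\omega(\xi)\sin2\xi\,d\xi=-2/5$. Let $T(\eta)$ be the transfer matrix of $\mathcal LY=-Y$ over $[0,2\pi]$, acting on $(Y,Y')$. Wronskians are proportional to $W$, so $\det T(\eta)=1$. Also $T(0)=I$. Variation of constants, starting from $Y=\cos\xi$, gives
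\begin{align*}
T_{11}'(0)&=-\int_0^{2\pi}\left(\omega\cos\xi-\omega'\sin\xi-\tfrac12\omega''\cos\xi\right)\sin\xi\,d\xi\\
&=-\frac52\int_0^{2\pi}\omega\sin2\xi\,d\xi=1.
\end{align*}
Hence $\|T(\eta)\|\ge1+\eta/2$ for small $\eta$.

Let $m$ be the least positive integer with $(1+\eta/2)^m\ge\|Q\|$, and set $\Lambda=\|Q\|^{1/m}$. By continuity, $\|T(\eta')\|=\Lambda$ for some $\eta'\in[0,\eta]$. Every rotation is the transfer matrix of an interval of length less than $2\pi$ on which $W=1$. By the singular value decomposition of $T(\eta')$, a cell of length at most $6\pi$ therefore realizes $G=\diag(\Lambda,\Lambda^{-1})$.

Now $Q=O_1G^mO_2$ with rotations $O_1,O_2$, so $m$ cells and two more uniform intervals realize $Q$. The bound on $Y$ follows from $|G^jv|\le|v|+|G^mv|$ for $0\le j\le m$. \hfill$\Box$

\subsection{The impedance of the tip}

For $\re s\ne0$ define the bilinear form
\[
B_s(U,V)=s^{-1}\int_0^\ell U''V''dx+s\int_0^\ell\rho UV\,dx
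\]
on the complexification of $\mathcal V$. It satisfies
\begin{equation}\label{5}
\re B_s(U,\overline U)=\re s\int_0^\ell\left(|s|^{-2}|U''|^2+\rho|U|^2\right)dx.
\end{equation}
Hence each $v\in\mathbb C^2$ determines a unique $U_v\in\mathcal V$ with $U_v''''+s^2\rho U_v=0$ and $\Gamma U_v=v$. Define the $2\times2$ impedance matrix by $H_\rho(s)v=s^{-1}(-U_v'''(\ell),U_v''(\ell))$. With the bilinear dot product,
\begin{equation}\label{6}
B_s(U_v,V)=H_\rho(s)v\cdot\Gamma V,\quad V\in\mathcal V.
\end{equation}
The matrix $H_\rho(s)$ is analytic in $s$. It is jointly continuous in $(\rho,s)$, because $\mathcal V\subset L^\infty$. It does not involve the springs or dampers. The pair $(U_v,sU_v)$, $v\neq0$, is an eigenvector of $\mathcal A$ exactly when
\begin{equation}\label{7}
\left(H_\rho(s)+K+s^{-1}K_0\right)v=0.
\end{equation}

Given a finite sequence $\mathbf c=(c_0,\dots,c_{n-1})$ of positive numbers, put $f_{-1}=0$, $f_0=1$ and $f_{j+1}=c_jzf_j+f_{j-1}$. By induction, $\re(f_{j+1}/f_j)<0$ and $f_{j+1}\neq0$ for $\re z<0$. For $a\in(\rho_0,\rho_1)$ and $b=\sqrt a$, define
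\begin{equation}\label{8}
\zeta(z)=\frac{f_n}{f_{n-1}}=c_{n-1}z+\cfrac{1}{c_{n-2}z+\cfrac{1}{\ddots+\cfrac1{c_0z}}}
\end{equation}
and
\[
H^{a,\mathbf c}(z)=\begin{pmatrix}2b\zeta(z)&ib\\ ib&0\end{pmatrix}.
\]

\begin{proposition}\label{P2}
Let $\rho\in\mathcal R$, and let $a,\mathbf c$ be as above. For large $\nu$ there is $\rho^\nu\in\mathcal R$, equal to $a$ near $\ell$ and to $\rho$ outside an interval $[\ell-o(1),\ell]$, such that
\[
H_{\rho^\nu}(i\nu^2/b+z)\to H^{a,\mathbf c}(z)\quad\text{as }\nu\to\infty,
\]
locally uniformly in $\re z<0$. If $\rho$ is smooth and equals $a$ near $\ell$, then $\rho^\nu$ is smooth, $\|\rho^\nu-\rho\|_\infty=O(\nu^{-1}\log^4\nu)$ and $\|(\rho^\nu-\rho)'\|_\infty=O(\log^4\nu)$.
\end{proposition}
\textbf{Proof.} We use the variable $y=\ell-x$ and put $R=\log\nu$.

\emph{Step 1: the density.} Going away from the tip, place intervals $I_n,I_{n-1},\dots,I_0,I_{-1}$ on which $\rho^\nu=a$, with one mirror between each consecutive pair. Let $I_j=[y_j,y_j+d_j]$, $y_n=0$. The lengths $d_j$, and amplitudes $R_j$, are
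\[
(d_j,R_j)=\left\{\begin{array}{ll}
(\nu^{-1/2},\,1),&j=n,\\[2pt]
(2c_j/(bR^2),\,R),&0\le j\le n-1,\\[2pt]
(\nu^{-1},\,\nu^{-3}),&j=-1.
\end{array}\right.
\]
On $I_j$ write the oscillating solutions of $U''''=\nu^4U$ as
\begin{equation}\label{9}
U=\alpha R_j\cos\nu(y-y_j)+\frac{\beta}{\nu R_j}\sin\nu(y-y_j).
\end{equation}
At any point of $I_j$, the map $(\alpha,\beta)\mapsto(U,U_y/\nu)$ is real and has determinant $1/\nu$. Its norm and the norm of its inverse are bounded by a fixed power of $\nu$.

A mirror starting at $y_*$ has the density $aq(\nu(y-y_*))$, with $q$ from Lemma \ref{L1} and $\eta=R^4/\nu$. We choose its matrix $Q$ so that the coefficients in (\ref{9}) change as follows. They are unchanged across the first and the last mirror. Across every other mirror, $(\alpha,\beta)$ becomes $(\beta,-\alpha)$. Then $\det Q=1$ and $\log\|Q\|=O(R)$, so each mirror has length $O(R/(\nu\eta))=O(R^{-3})$.

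Beyond $I_{-1}$ set $\rho^\nu=\rho$. The modified part has length $O(R^{-2})$, and the assertions about $\rho^\nu$ itself follow from Lemma \ref{L1}.

\emph{Step 2: an approximate solution.} Let $s=i\nu^2/b+z$, with $z$ in a compact subset of $\re z<0$, and let $v=(v_1,v_2)$, $|v|\le1$. All estimates below are uniform in $z$ and $v$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, and put $\Theta(\xi)=\int_0^\xi\chi$. Fix also a smooth function $\vartheta$ equal to $1$ near $0$ and to $0$ near $1$.

For $0\le j\le n-1$ put $\epsilon_j=(-i)^{n-1-j}v_1/f_{n-1}$. Define $U$ on $I_j$ by (\ref{9}) with
\[
\alpha=\epsilon_jf_j,\qquad\beta(y)=-i\epsilon_j\left[f_{j+1}-c_jzf_j\,\Theta\Big(\frac{y-y_j}{d_j}\Big)\right].
\]
At the far end of $I_j$ we have $\beta=-i\epsilon_jf_{j-1}$. For $j\ge1$, the rule $(\alpha,\beta)\mapsto(\beta,-\alpha)$ then gives $(\epsilon_{j-1}f_{j-1},-i\epsilon_{j-1}f_j)$. These are the coefficients at the near end of $I_{j-1}$. On $I_n$ and $I_{-1}$, respectively, put
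\begin{align*}
U&=v_1\cos\nu y+\beta_*\nu^{-1}\sin\nu y+\gamma\nu^{-1}e^{-\nu y}\vartheta(\nu^{1/2}y),\\
U&=\epsilon_0\nu^{-3}\cos\nu(y-y_{-1})\,\vartheta(\nu(y-y_{-1})),
\end{align*}
where $\beta_*=-i\zeta(z)v_1$ and $\gamma=v_2+\beta_*$. The coefficients match across the first mirror, and across the last one because $f_{-1}=0$. On the mirrors use the solutions from Lemma \ref{L1}, which are $O(R)$. Beyond $I_{-1}$ put $U=0$. The function $U$ is smooth and belongs to $\mathcal V$.

At $y=0$ we have $U=v_1+\gamma/\nu$, $U_y=\beta_*-\gamma$, $U_{yy}=-\nu^2v_1+\nu\gamma$ and $U_{yyy}=-\nu^2(\beta_*+\gamma)$. Since $-\nu^2/s\to ib$, it follows that
\begin{equation}\label{10}
\Gamma U=v+o(1),\qquad s^{-1}(-U_{xxx},U_{xx})|_{x=\ell}=H^{a,\mathbf c}(z)v+o(1).
\end{equation}

\emph{Step 3: the residual.} Let $F=U''''+s^2\rho^\nu U$, and note that $as^2=-\nu^4+2ib\nu^2z+az^2$. On $I_n$ we have $F=O(\nu^2)$, which contributes $O(\nu^{7/4})$ to the $L^2$ norm. On $I_{-1}$ we have $F=O(\nu)$. On a mirror $F=O(\nu^2R)$, which contributes $O(\nu^2R^{-1/2})$.

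On $I_j$, $0\le j\le n-1$, the derivatives of $\beta$ satisfy $\beta'=\frac{ib}2zR^2\alpha\chi$ and $\beta^{(m)}=O(R^{2m})$. Here $\chi$ is evaluated at $(y-y_j)/d_j$. Therefore
\begin{align*}
F&=\left(-4\nu^2R^{-1}\beta'+2ib\nu^2z\alpha R\right)\cos\nu(y-y_j)+O(\nu R^3)\\
&=2ib\nu^2z\alpha R\,(1-\chi)\cos\nu(y-y_j)+O(\nu R^3).
\end{align*}
Since $R^2d_j$ is constant, altogether
\begin{equation}\label{11}
|s|^{-1}\|F\|_{L^2}\le C\|1-\chi\|_{L^2(0,1)}+o(1),
\end{equation}
with $C$ independent of $\chi$.

\emph{Step 4: comparison.} Write $H=H_{\rho^\nu}(s)$, and let $U_{v'}$, $|v'|\le1$, be the exact solution for the density $\rho^\nu$. By (\ref{5}) and (\ref{6}), $\|U_{v'}\|_{L^2}^2\le C\|H\|$. Compute $B_s(U_{v'},U)$ once by (\ref{6}) and once by moving all derivatives onto $U$. With (\ref{10}), this gives
\[
Hv'\cdot(v+o(1))=\left(H^{a,\mathbf c}(z)v+o(1)\right)\cdot v'+s^{-1}\int_0^\ell FU_{v'}\,dx.
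\]
The matrix $H^{a,\mathbf c}$ is symmetric, so (\ref{11}) yields
\[
\|H-H^{a,\mathbf c}(z)\|\le\left(C\|1-\chi\|_{L^2(0,1)}+o(1)\right)(1+\|H\|).
\]
The density does not depend on $\chi$, and $\|1-\chi\|_{L^2(0,1)}$ can be arbitrarily small. The convergence follows. \hfill$\Box$

\subsection{Universal densities}

Let $a\in(\rho_0,\rho_1)$. We call $\rho\in\mathcal R$ \emph{$a$-universal} if for every $\mathbf c$ there are $N_m\to\infty$ such that $H_\rho(iN_m+z)\to H^{a,\mathbf c}(z)$ locally uniformly in $\re z<0$. This property does not involve $k_r,k_d,k_a,k_v$.

\begin{proposition}\label{P3}
Let $a,a'\in(\rho_0,\rho_1)$.

(i) The $a$-universal densities form a dense $G_\delta$ subset of $\mathcal R$.

(ii) Some $a$-universal density is $C^\infty$ on $[0,\ell)$ and H\"older continuous on $[0,\ell]$ of every order less than one.

(iii) Some density that is $C^\infty$ on $[0,\ell)$ is both $a$-universal and $a'$-universal.
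\end{proposition}
\textbf{Proof.} For $\mathbf c$ with rational entries and $m\ge1$, let $\mathcal G(a,\mathbf c,m)$ be the set of $\rho\in\mathcal R$ for which there is $N>m$ with
\[
\max\left\{\|H_\rho(iN+z)-H^{a,\mathbf c}(z)\|:\ |z|\le m,\ \re z\le-1/m\right\}<1/m.
\]
These countably many sets are open. Since $H^{a,\mathbf c}$ is continuous in $\mathbf c$, their intersection is the set of $a$-universal densities. Each is dense by Proposition \ref{P2}, and Baire's theorem gives (i).

For (ii), consider the Fr\'echet space of functions with the stated regularity. Let $X$ be the closure in it of the smooth elements of $\mathcal R$ that equal $a$ near $\ell$. For such an element, $\rho^\nu-\rho$ has norm $O(\nu^{\theta-1}\log^4\nu)$ in the H\"older space of order $\theta<1$, and its support shrinks to $\ell$. So $\rho^\nu\to\rho$ in $X$. The sets $\mathcal G(a,\mathbf c,m)\cap X$ are thus open and dense in $X$, and Baire's theorem applies.

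For (iii), argue in the same way in $\mathcal R\cap C^\infty[0,\ell)$, with locally uniform convergence of all derivatives. This convergence implies convergence in $L^1$. The densities equal to $a$ near $\ell$ are dense in this space, and so are those equal to $a'$ near $\ell$. \hfill$\Box$

\medskip

Only the following consequence of universality is used in the proofs of the two theorems.

\begin{proposition}\label{P4}
Assume (\ref{2}), let $\rho$ be $a$-universal, and put $\kappa=\sqrt{a/(k_ak_v)}$. For every real $\phi\in C_c[0,\infty)$ and all $\sigma,\delta>0$, there are arbitrarily large $N$ and continuous $w\in\mathcal O$ with
\begin{equation}\label{12}
\left|w(t)-\phi(t)(\cos Nt,\ \kappa\sin Nt)\right|\le\delta e^{-\sigma t},\quad t\ge0.
\end{equation}
\end{proposition}
\textbf{Proof.} Fix an integer $j_0>\sigma$. The Weierstrass theorem in the variable $e^{-t}$, applied to $e^{j_0t}\phi$, gives real $\gamma_j$ with
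\[
\Big|\phi(t)-\sum_{j=j_0}^n\gamma_je^{-jt}\Big|\le\frac{\delta\,e^{-j_0t}}{2(1+\kappa)},\quad t\geq0.
\]
With $Z=(k_ak_v+a)/(2bk_a)>0$, we have
\begin{equation}\label{13}
\det\left(H^{a,\mathbf c}(z)+K\right)=2bk_a(\zeta(z)+Z).
\end{equation}

Write $P(z)=(z+1)\cdots(z+n)=P_1+P_2$, where $P_1$ collects the powers with the parity of $n$. The Routh criterion, in the form of \cite{Wall}, states that for a real polynomial of degree $n$ with all zeros in $\re z<0$, the quotient $P_1/P_2$ has an expansion (\ref{8}) with positive coefficients. Multiplying these alternately by $Z$ and $1/Z$, we find $\mathbf c$ with $\zeta=ZP_1/P_2$. Then $\zeta+Z=ZP/P_2$. This function has simple zeros at $-1,\dots,-n$, since $P(-j)=P_2(-j)=0$ would force $P(j)=0$.

Take the sequence $N_m$ associated with $\mathbf c$. By Hurwitz's theorem, (\ref{7}) has solutions $v_{m,j}\ne0$ at points $s_{m,j}=iN_m-j+o(1)$, $1\le j\le n$. The second row of (\ref{7}) tends to $(ib,k_a)$. So we can normalize $v_{m,j}$ to have $K^{1/2}v_{m,j}\to(1,-i\kappa)$. The function
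\[
w_m(t)=\re\sum_{j=j_0}^n\gamma_je^{s_{m,j}t}K^{1/2}v_{m,j}
\]
is the output of the solution $\re\sum\gamma_js_{m,j}^{-1}e^{s_{m,j}t}U_{v_{m,j}}$. For $j>\sigma$, the difference $e^{\sigma t}(e^{(s_{m,j}-iN_m)t}-e^{-jt})$ tends to zero uniformly on $[0,\infty)$. Hence $w_m$ satisfies (\ref{12}) with $N=N_m$ for all large $m$. \hfill$\Box$

\section{Prescribed energy decay for system (\ref{1})}\label{S4}

\begin{theorem}\label{T1}
Let $\rho$ be $a$-universal for some $a$. This holds for a generic $\rho\in\mathcal R$, and for some $\rho\in\mathcal R$ that is smooth on $[0,\ell)$ and H\"older continuous on $[0,\ell]$ of every order less than one. Let $k_r,k_d\ge0$ and $k_a,k_v>0$. Suppose that $D:[0,\infty)\to(0,\infty]$ is integrable and lower semicontinuous, and that $D(t)\ge ce^{-\sigma t}$ for some $c,\sigma>0$. Then system (\ref{1}) has a solution with
\[
\mathcal E(t)=\int_t^\infty D(\tau)\,d\tau\quad\text{for all }t\ge0.
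\]
\end{theorem}
\textbf{Proof.} The first assertions are in Proposition \ref{P3}. By Corollary \ref{C1}, it suffices to find $w\in\mathcal O$ with $|w|=\sqrt D$ almost everywhere. Norms and inner products below are those of $L^2(0,\infty)$.

Let $\mathcal S$ be the set of continuous $w\in\mathcal O$ such that $|w|<\sqrt D$ everywhere and $w=O(e^{-\sigma t})$. It contains $0$. For $w\in\mathcal S$, the gap $g=\sqrt D-|w|$ is positive and lower semicontinuous, and so $g\ge c'e^{-\sigma t/2}$ for some $c'>0$. Since $g$ is an increasing limit of nonnegative functions in $C_c[0,\infty)$, there is $\phi\in C_c[0,\infty)$ with
\[
0\le\phi\le\frac{g}{2(1+\kappa)},\qquad\|\phi\|\ge\frac{\|g\|}{3(1+\kappa)}.
\]
Apply Proposition \ref{P4} with $\delta\to0$ and $N\to\infty$. The resulting outputs $h$ eventually satisfy $|h|\le3g/4$, so that $w+h\in\mathcal S$. They tend weakly to zero, and
\[
\|h\|^2\to\tfrac12(1+\kappa^2)\|\phi\|^2\ge\|g\|^2/36.
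\]

Starting from $w_1=0$, we can therefore choose $w_{n+1}=w_n+h_n\in\mathcal S$ with
\[
7\|h_n\|\ge\big\|\sqrt D-|w_n|\big\|,\qquad|\langle h_n,h_j\rangle|\le4^{-n}\quad(j<n).
\]
Expanding $\|w_n\|^2\le\int D$ gives $\sum\|h_n\|^2\le\int D+1$. Together with the bound on the inner products, this shows that $(w_n)$ is a Cauchy sequence. Its limit $w$ lies in the closed space $\mathcal O$. Finally $\|h_n\|\to0$, so $|w|=\sqrt D$ almost everywhere. \hfill$\Box$

\begin{remark}
The lower bound on $D$ is the infinitesimal form of the necessary condition (\ref{4}), and it cannot be omitted. For instance, $e^{-t^2}$ is not an energy curve for any $\rho\in\mathcal R$.
\end{remark}

\section{Prescribed tip motion for system (\ref{1})}\label{S5}

In this section $\rho$ is both $a$-universal and $a'$-universal, with $a<a'$. Proposition \ref{P4} then supplies oscillations along two ellipses, with parameters $\kappa<\kappa'$. Put $\varkappa=\sqrt{\kappa/\kappa'}<1$ and $J=\diag(1,(\kappa\kappa')^{-1/2})$. The matrix $J$ maps these ellipses to multiples of
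\[
\mathbf e_0(\theta)=(\cos\theta,\varkappa\sin\theta),\qquad\mathbf e_1(\theta)=(\varkappa\cos\theta,\sin\theta).
\]
The choice between the two makes it possible to decrease, on average, a function that vanishes only at the origin.

\begin{lemma}\label{L2}
There are $p,c_*>0$ and continuous functions $F,\tau_0,\tau_1$ on $\mathbb R^2$ with the following properties. The function $F$ is positive off the origin and positively homogeneous of degree $p$, and $0\le\tau_j(X)\le|X|/8$. The quantities
\[
\Delta_j(X,\lambda)=F(X)-\frac1{2\pi}\int_0^{2\pi}F\left(X+\lambda\tau_j(X)\mathbf e_j(\theta)\right)d\theta
\]
are nonnegative for $0\le\lambda\le1$, and $\Delta_0(X,1)+\Delta_1(X,1)\ge c_*F(X)$.
\end{lemma}
\textbf{Proof.} Let $L_0=\partial_1^2+\varkappa^2\partial_2^2$ and $L_1=\varkappa^2\partial_1^2+\partial_2^2$. With $\varphi$ the polar angle of $X$, put $F_0=\log|X|-\varepsilon\cos4\varphi$. On the unit circle,
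\[
\min_jL_jF_0=8\varepsilon(1+\varkappa^2)\cos4\varphi-(1-\varkappa^2)\,|\cos2\varphi+O(\varepsilon)|.
\]
This is negative where $\cos4\varphi<0$. Elsewhere $|\cos2\varphi|\ge1/\sqrt2$, so it is negative there too once $\varepsilon>0$ is fixed small enough. Let $F=e^{pF_0}$ and $F(0)=0$. Since $L_jF=pF\,(L_jF_0+O(p))$, we have $\min_jL_jF<0$ on the unit circle for small $p>0$.

On the unit circle put $\tau_j=\varepsilon'\max(0,-L_jF)$, and extend $\tau_j$ homogeneously of degree one. For $|X|=1$ and small $\varepsilon'>0$, Taylor's formula gives
\[
\Delta_j(X,\lambda)=-\tfrac14\lambda^2\tau_j^2L_jF+O(\lambda^3\tau_j^3)\ge\lambda^2\tau_j^3.
\]
As $\tau_0+\tau_1>0$ on the unit circle, the lemma follows by homogeneity. \hfill$\Box$

\medskip

Let $\mathcal C$ be the space of continuous $V:[0,\infty)\to\mathbb R^2$ with $V=O(e^{-t})$, and put
\[
\mathcal I(V)=\int_0^\infty F(V(t))\,dt,\qquad\mathcal P=\mathcal C\cap\{e^tJw:w\in\mathcal O\}.
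\]
By Proposition \ref{P4} with $\sigma=2$, for every real $\phi\in C_c[0,\infty)$ and $j\in\{0,1\}$ there are $\Phi_m\in\mathcal P$ and $N_m\to\infty$ with
\begin{equation}\label{14}
|\Phi_m(t)-\phi(t)\mathbf e_j(N_mt)|\le e^{-t}/m,\quad t\ge0.
\end{equation}

\begin{proposition}\label{P5}
There is $C>0$ with the following property. For $V\in\mathcal C$, $M>\sup|V|$ and $\delta>0$, there are $\Phi\in\mathcal P$ and $\widetilde V\in\mathcal C$ such that $|\Phi|\le2M$, $|\widetilde V|\le\delta$, $\mathcal I(\widetilde V)\le\delta$ and
\[
\meas\{t:V(t)+\Phi(t)\ne\widetilde V(t)\}\le CM^{-p}\,\mathcal I(V)+\delta.
\]
\end{proposition}
\textbf{Proof.} Let $\mathcal S=\{Y\in V+\mathcal P:\sup|Y|<M\}$ and $\mathcal I_*=\inf_{\mathcal S}\mathcal I$. Take $Y\in\mathcal S$ and $T>0$. Choose $\lambda\in C_c[0,\infty)$ with values in $[0,1]$, equal to $1$ on $\{t\le T:|Y|\le M/2\}$ and to $0$ where $|Y|\ge3M/4$.

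Apply (\ref{14}) with $\phi=\lambda\tau_j(Y)$. Since $\frac98\cdot\frac34<1$, we have $Y+\Phi_m\in\mathcal S$ for large $m$. Dominated convergence removes the error in (\ref{14}), and averaging over the fast phase gives
\[
\mathcal I_*\le\lim_{m\to\infty}\mathcal I(Y+\Phi_m)=\mathcal I(Y)-\int_0^\infty\Delta_j(Y(t),\lambda(t))\,dt.
\]
Add these inequalities for $j=0,1$ and let $T\to\infty$. By Lemma \ref{L2},
\begin{equation}\label{15}
c_*\int_{\{|Y|\le M/2\}}F(Y)\,dt\le2\left(\mathcal I(Y)-\mathcal I_*\right).
\end{equation}

Take a minimizing sequence $Y_m\in\mathcal S$ with $\mathcal I(Y_m)\le\mathcal I(V)$. By Chebyshev's inequality, the set $\{|Y_m|>M/2\}$ has measure at most $A:=CM^{-p}\mathcal I(V)$. By (\ref{15}), the integral of $F(Y_m)$ over its complement tends to zero.

For $0<\delta'\le\delta$, let $\widetilde V_m$ be the radial projection of $Y_m$ onto the closed disc of radius $\delta'$ about the origin. Then
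\[
\mathcal I(\widetilde V_m)\le A\,(\delta')^p\max_{|X|=1}F+o(1),\qquad\meas\{Y_m\ne\widetilde V_m\}\le A+o(1).
\]
Choose $\delta'$ small and then $m$ large, and put $\Phi=Y_m-V$ and $\widetilde V=\widetilde V_m$. \hfill$\Box$

\begin{theorem}\label{T2}
Let $\rho$ be $a$-universal for two different values of $a$. This holds for a generic $\rho\in\mathcal R$, and for some $\rho\in\mathcal R$ that is smooth on $[0,\ell)$. Let $k_r,k_d\ge0$ and $k_a,k_v>0$. Suppose that $g:[0,\infty)\to\mathbb R^2$ is measurable and vanishes for large $t$, and let $\varepsilon>0$. Then system (\ref{1}) has a nonzero solution such that $u(\ell,\cdot)$ and $u_x(\ell,\cdot)$ are continuously differentiable and
\[
\meas\left\{t\ge0:\left(u_t(\ell,t),u_{xt}(\ell,t)\right)\ne g(t)\right\}<\varepsilon.
\]
\end{theorem}
\textbf{Proof.} The first assertions are again in Proposition \ref{P3}. Suppose first that $g\in C_c[0,\infty)$, and ignore the requirement that the solution be nonzero. Put $V_0=-e^tJK^{1/2}g$. Choose $M_0>\sup|V_0|$ with $CM_0^{-p}\mathcal I(V_0)<\varepsilon/4$. Put $M_n=2^{-n}$ for $n\ge1$, and choose $0<\delta_n<M_{n+1}$ with
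\[
(CM_{n+1}^{-p}+1)\,\delta_n<2^{-n-2}\varepsilon,\quad n\ge0.
\]
Apply Proposition \ref{P5} successively to $(V_n,M_n,\delta_n)$, and call the resulting functions $\Phi_n$ and $V_{n+1}$. The union of the exceptional sets has measure less than $\varepsilon$. Outside it,
\[
V_0+\Phi_0+\dots+\Phi_n=V_{n+1}\to0.
\]
Since $|\Phi_n|\le2M_n$, the series $w=\sum_ne^{-t}J^{-1}\Phi_n$ converges uniformly and in $L^2(0,\infty)$. Hence $w$ is a continuous element of $\mathcal O$. It equals $K^{1/2}g$ outside the exceptional sets.

In general, first replace $g$ by $(1,0)$ on $[0,\varepsilon/2]$. By Lusin's theorem, the new function agrees with an element of $C_c[0,\infty)$ outside a set of measure less than $\varepsilon/8$. Apply the first part to that element with $\varepsilon/8$ in place of $\varepsilon$. The solution obtained is nonzero, since $u_t(\ell,t)=1$ on a set of positive measure. \hfill$\Box$

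\section{Some special cases}

\subsection{Convex energy curves}

For convex curves, the necessary and the sufficient conditions coincide.

\begin{corollary}\label{C2}
Let $\rho$ and the boundary constants be as in Theorem \ref{T1}. A continuous convex function $E:[0,\infty)\to\mathbb R$ is the energy of a nonzero solution if and only if $E(t)\to0$ as $t\to\infty$ and, for some $c,\sigma>0$,
\[
E(t)-E(t+1)\ge ce^{-\sigma t},\quad t\ge0.
\]
\end{corollary}
\textbf{Proof.} Necessity is Proposition \ref{P1}. Conversely, let $-D$ be the right derivative of $E$. Then $D$ is nonincreasing and right continuous, hence lower semicontinuous. Also $D(t)\ge E(t)-E(t+1)$ and $E(t)=\int_t^\infty D$. Apply Theorem \ref{T1}. \hfill$\Box$

\medskip

Thus one beam has solutions with energy exactly $e^{-\sigma t}$ for every $\sigma>0$, exactly $(1+t)^{-\gamma}$ for every $\gamma>0$, and exactly $1/\log(2+t)$. In particular, the exponential stability in \cite[Theorem 1]{BHK} does not extend to $\mu=0$, whatever springs and positive dampers are chosen. These solutions satisfy (\ref{hyp}) almost everywhere, with a positive essential infimum on every $[0,T]$.

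\subsection{A tip that is at rest most of the time}

Take $g=0$ in Theorem \ref{T2}. We obtain a nonzero solution with
\[
u_t(\ell,t)=u_{xt}(\ell,t)=0
\]
for all $t\ge0$ outside an open set of measure less than $\varepsilon$. The beam loses all its energy during this set of times. If $k_r=k_d=0$, the moment and shear force given by the boundary conditions also vanish whenever the tip is at rest.

By Proposition \ref{P1}, the tip of a nonzero solution moves on a subset of positive measure of every interval. So the exceptional set is dense, and $\varepsilon$ cannot be replaced by zero.

\subsection{Viscous damping proportional to the density}

The same densities limit the rate when viscous damping is present.

\begin{corollary}\label{C3}
Let $\rho$ and the boundary constants be as in Theorem \ref{T1}, and add the term $\mu_*\rho(x)u_t$, $\mu_*>0$, to the equation in (\ref{1}). If $\mathcal E(t)\le Me^{-\sigma t}\mathcal E(0)$ for all solutions and all $t\ge0$, then $\sigma\le\mu_*$.
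\end{corollary}
\textbf{Proof.} Take $n=1$, so that $\zeta=c_0z$, and let $N_m$ be the associated sequence. For $\tilde s=iN_m+z$, let $s=\tilde s-\mu_*/2+o(1)$ solve $s^2+\mu_*s=\tilde s^2$. Then $s$ is an eigenvalue of the damped problem if
\[
\det\left((\tilde s/s)H_\rho(\tilde s)+K+s^{-1}K_0\right)=0.
\]
By (\ref{13}) and Hurwitz's theorem, there are eigenvalues whose real parts tend to $-\mu_*/2-Z/c_0$. The real and imaginary parts of the corresponding modes show that $\sigma\le\mu_*+2Z/c_0$. Let $c_0\to\infty$. \hfill$\Box$

\medskip

Given bounds $\rho_0<\rho_1$ and $0<\mu_0<\mu_1$, use a universal density with values in $[\rho_1-\delta,\rho_1]$ and take $\mu_*=\mu_0/(\rho_1-\delta)$. For small $\delta$, the coefficient $\mu=\mu_*\rho$ lies in $[\mu_0,\mu_1]$. Hence no estimate valid for all coefficients within these bounds has a rate above $\mu_0/\rho_1$, however the springs and positive dampers are tuned. This is the ceiling of the rates obtained in \cite{BHK}.

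\section{Conclusions}

For bounded measurable densities, constant rigidity and two positive boundary dampers, the energy of a nonzero solution must tend to zero and satisfy (\ref{4}). A single beam, arbitrarily close to a uniform one, realizes every $C^1$ curve that tends to zero and satisfies the infinitesimal form of (\ref{4}). It also realizes every continuous convex curve that satisfies the two necessary conditions themselves. For a generic density, condition (\ref{hyp}) can fail outside a set of arbitrarily small measure.

The construction needs a variable density, so it does not contradict the constant coefficient result \cite[Theorem 2]{BHK}. We do not know whether the tip of a uniform beam in motion can be at rest on a set of times of positive measure. Nor do we know whether Theorem \ref{T2} can hold for a density that is continuous at the tip. The cases $k_a=0$ and $k_v=0$ are not treated here.

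\begin{thebibliography}{99}

\bibitem{Al} A.B. Aleksandrov, The existence of inner functions in the ball, Mat. Sb. 118 (1982) 147--163.

\bibitem{BHK} O. Baysal, A. Hasanov, A. Kawano, Exponential stability of damped Euler-Bernoulli beam controlled by boundary springs and dampers, arXiv:2307.06170 (2023).

\bibitem{BW} J. Bourgain, T. Wolff, A remark on gradients of harmonic functions in dimension $\ge3$, Colloq. Math. 60/61 (1990) 253--260.

\bibitem{BZ} N. Burq, H. Zhu, Resolvent bounds imply observability from measurable time sets for Schr\"odinger equations, arXiv:2510.24517 (2025).

\bibitem{CZ} C. Castro, E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, Arch. Ration. Mech. Anal. 164 (2002) 39--72.

\bibitem{CDKP} G. Chen, M.C. Delfour, A.M. Krall, G. Payre, Modeling, stabilization and control of serially connected beams, SIAM J. Control Optim. 25 (1987) 526--546.

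\bibitem{CGSW} G. Crippa, N. Gusev, S. Spirito, E. Wiedemann, Non-uniqueness and prescribed energy for the continuity equation, arXiv:1412.2478 (2014).

\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi Jr., Dissipative continuous Euler flows, Invent. Math. 193 (2013) 377--407.

\bibitem{GS} D. Gilbarg, J. Serrin, On isolated singularities of solutions of second order elliptic differential equations, J. Analyse Math. 4 (1955/56) 309--340.

\bibitem{GK} I.C. Gohberg, M.G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators, Amer. Math. Soc., Providence, 1969.

\bibitem{Guo} B.-Z. Guo, Riesz basis property and exponential stability of controlled Euler-Bernoulli beam equations with variable coefficients, SIAM J. Control Optim. 40 (2002) 1905--1923.

\bibitem{KW} H. Kuettler, M. Waurick, Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities, arXiv:2610.41326 (2026).

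\bibitem{LT} J. Loh\'eac, M. Tucsnak, Maximum principle and bang-bang property of time optimal controls for Schr\"odinger-type systems, SIAM J. Control Optim. 51 (2013) 4016--4038.

\bibitem{LK} W.A.J. Luxemburg, J. Korevaar, Entire functions and M\"untz-Sz\'asz type approximation, Trans. Amer. Math. Soc. 157 (1971) 23--37.

\bibitem{Wall} H.S. Wall, Polynomials whose zeros have negative real parts, Amer. Math. Monthly 52 (1945) 308--314.

\bibitem{Yariv} A. Yariv, Y. Xu, R.K. Lee, A. Scherer, Coupled-resonator optical waveguide: a proposal and analysis, Opt. Lett. 24 (1999) 711--713.

\end{thebibliography}

\end{document}
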